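# Phase Locking of Fewest-Step Inverted-Pendulum Walking on Gently Swaying Rigid Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A humanoid on a ship or train must decide when to step as well as where. The footstep controller of Gao et al. for periodically swaying ground is analyzed under the hypothesis that the step and sway periods have a rational ratio. This paper asks whether a robot that chooses its own landing times arrives at such a ratio by itself. In the sagittal pendulum model, we find the gait that meets the commanded angular momentum at every landing, respects a leg-reach limit, and takes the fewest steps. We assume that the sway velocity and the reach obey explicit bounds relative to the commanded speed, and that the sway acceleration has finitely many zeros per period. Then, for almost every reach, this gait converges exponentially to a cycle of $N_1$ steps in $N_2$ sway periods, however weak the sway is. We also determine how long the cycles are when the sway velocity is smooth, time-symmetric and single-peaked, its relative amplitude $\varepsilon$ tends to zero, and steps are shorter than the sway period. Locally in the reach, $\varepsilon\log N_1$ is asymptotically exponentially distributed with an explicit rate $\eta$. The reaches in an interval that never lock form a set of box dimension $1-\frac{\varepsilon}{2}\min\eta+o(\varepsilon)$.

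## I. Introduction

Legged robots working on vessels and vehicles stand on a dynamic rigid surface (DRS), whose motion disturbs every step. Gao et al. [1] described walking on a horizontally swaying DRS by an angular-momentum-based linear inverted pendulum, the ALIP-DRS model. They designed a footstep law that restores the commanded angular momentum at each landing.

Their stability theorem assumes a fixed step duration satisfying
$$N_1T_{step}=N_2T_{DRS},\qquad N_1,N_2\in\mathbb N,\tag{1}$$
where $T_{DRS}$ is the sway period. Condition (1) looks like an analytical convenience, since a cadence picked at random violates it.

This paper asks whether (1) holds for the mean step duration of a robot that times its steps optimally, and if so, how large $N_1$ is. Under the assumptions stated below, it holds for almost every leg reach. For weak symmetric sway, $N_1$ obeys an explicit limit law.

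### A. Related work

*1) Walking on accelerating ground:* The controller of [1] extends the static-ground design of Gong and Grizzle [2]. Later work rejects unknown ground motion adaptively [3], [4], again with a constant step duration. A survey is given in [5].

*2) Step timing and entrainment:* Landing times have been optimized on static ground for push recovery and for restricted footholds [6], [7]. Ahn and Hogan [8] showed that a simple walking model entrains to periodic ankle perturbations near its natural cadence. These studies do not address how prevalent locking is among optimal gaits on a DRS.

*3) Mode locking of circle maps:* In a smooth family of circle diffeomorphisms with nonconstant rotation number, the unlocked parameters have positive measure [9]. They have measure zero for maps with critical points [10]. Their dimension is then numerically about 0.87 [11], and their Hausdorff dimension provably lies in $[1/3,1)$ [12].

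The closest mathematical work is that of Khanin and Vul [13] and Khmelev [14], who proved measure zero for families with corners, that is, jumps of the derivative. The principle that corners cause locking is theirs. We know of no earlier asymptotic formula for the distribution of the locked period, or for the dimension of the unlocked set, as the corners become small.

### B. Contribution

Under the sway and reach assumptions (A1)–(A2) of Sec. II, the contributions are:

- (a) A timing law that minimizes the number of steps among all gaits meeting the tracking objective of [1] within a given reach.
- (b) A conservation identity that forces this law to have corners. Consequently, for almost every reach, the optimal gait locks to the sway and converges exponentially (Theorem 1).
- (c) For weak, symmetric, single-peaked sway and steps shorter than its period, the limit law of $N_1$, together with the exact first-order terms of its tail exponent and of the dimension of the unlocked set (Theorem 2).

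Section II states the problem, and Section III solves for the optimal timing. Section IV proves locking and stability. Section V treats weak sway. Sections VI and VII discuss the results and conclude.

## II. ALIP-DRS Model with Free Landing Times

This section recalls the sagittal model of [1] and defines the gaits to be compared. Time is scaled so that $T_{DRS}=1$.

### A. Hybrid Dynamics

Let $x$ be the position of the center of mass (CoM) relative to the support point. Let $v=L_{y,S}/(mH)$ be the contact angular momentum divided by the mass and the CoM height. With $l=\sqrt{g/H}$ and sway velocity $\nu(t)$, the model is
$$\dot x=v-\nu(t),\qquad \dot v=l^2x.\tag{2}$$
At a landing, $x$ decreases by the chosen step length and $v$ is unchanged.

Let $\bar v>0$ be the commanded value of $v$, and put $r=\bar v-\nu$. Consider a step from time $s$ to time $t=s+T$. The error $e=v-\bar v$ satisfies $\ddot e=l^2(e+r)$. Define
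$$A(s,t)=\int_s^t\frac{\sinh l(t-\sigma)}{\sinh lT}r(\sigma)\,d\sigma,\qquad B(s,t)=\int_s^t\frac{\sinh l(\sigma-s)}{\sinh lT}r(\sigma)\,d\sigma.$$
Integration by parts shows that $e(t)=0$ holds exactly when
$$x(s^+)=-A(s,t)-l^{-1}\coth(lT)\,e(s).\tag{3}$$
This is the footstep law of [1] for a step of duration $T$. If also $e(s)=0$, then $x(s^+)=-A$ and $x(t^-)=B$. Thus $A$ and $B$ are the leg's horizontal extensions at touchdown and lift-off.

### B. Admissible Gaits

Fix a reach $R$. A step is *admissible* if $v=\bar v$ at both ends and $|x|\le R$ throughout. A gait is admissible if all its steps are. Write $r_-=\min r$ and $r_+=\max r$. We assume:

- **(A1)** The known sway velocity $\nu$ is $C^1$ and 1-periodic, $r_+<2r_-$, and $0<R<\bar R:=l^{-1}\sqrt{r_+(2r_--r_+)}$.
- **(A2)** The acceleration $\dot\nu$ has finitely many zeros per period.

**Remark 1 (Range of validity).** If $\nu$ ranges over $[-V,V]$, then (A1) requires $V<\bar v/3$ and $l^2R^2<(\bar v+V)(\bar v-3V)$. For $H=0.9$ m, $\bar v=0.5$ m/s, and a sinusoidal sway of amplitude 5 cm and period 4 s, this gives $\bar R\approx0.118$ m. A 0.4 s step on static ground needs a reach of 0.088 m. Every nonconstant analytic $\nu$ satisfies (A2).

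## III. Optimal Step-Timing Control

This section derives the optimal timing law and shows that it has corners for almost every reach. Both arguments use the identities
$$\begin{aligned}A_s&=lA\coth lT-r(s),& A_t&=lB/\sinh lT,\\ B_s&=-lA/\sinh lT,& B_t&=r(t)-lB\coth lT,\end{aligned}\tag{4}$$
which follow by differentiation. In particular, $A$ and $B$ are $C^2$.

### A. Latest-Landing Law

**Proposition 1 (Fewest-step gait).** *Under (A1), the equations $A=R$ and $B=R$ have unique solutions $t=F^A_R(s)$ and $t=F^B_R(s)$. Both are $C^2$ in $(s,R)$, with positive partial derivatives, and commute with $s\mapsto s+1$. An admissible step from $s$ to $t>s$ exists if and only if*
$$t\le F_R(s):=\min\{F^A_R(s),F^B_R(s)\}.$$
*Among admissible gaits with first landing $t_0$, the gait given by (3) and*
$$t_{k+1}=F_R(t_k)\tag{5}$$
*has taken the fewest steps at every time.* ◇

*Proof:* Both $A$ and $B$ lie between $r_-\tanh(lT/2)/l$ and $r_+\tanh(lT/2)/l$. Assumption (A1) gives
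$$r_-^2-l^2R^2>(r_+-r_-)^2.\tag{6}$$
Hence $A$ and $B$ start from zero and exceed $R$ for large $T$.

Where either equals $R$, we have $lR/r_+\le\tanh(lT/2)\le lR/r_-$, and so
$$lR\coth lT\le\frac{r_+^2+l^2R^2}{2r_+}<r_-.$$
By (4), $A_s<0<A_t$ on $\{A=R\}$ and $B_s<0<B_t$ on $\{B=R\}$. Each function therefore crosses $R$ exactly once as $t$ increases, and the implicit function theorem applies.

The inequality $t\le F_R(s)$ is thus equivalent to the reach constraint at the two ends of the step. When it holds, (6) gives $\operatorname{sech}(lT/2)>(r_+-r_-)/r_-$. The maximum principle gives $e\ge-r_+(1-\operatorname{sech}(lT/2))$. Hence $\dot x=e+r>0$, and the constraint holds throughout the step.

Finally, $F_R$ is increasing, so every admissible gait satisfies $t_k\le F_R^k(t_0)$ by induction. □

The optimal mean step duration is therefore the rotation number $\rho(R)=\lim_k F_R^k(t_0)/k$.

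### B. Corners of the Timing Map

If one of the two reach constraints were always the active one, $F_R$ would be $C^2$. The pendulum dynamics exclude this for almost every reach. Call $R$ *regular* if all zeros of $F_R^A-F_R^B$ are simple.

**Proposition 2 (Forced corners).** *Under (A1), $F_R^A-F_R^B$ has a zero for every $R$. Under (A1)–(A2), the regular values form an open set of full measure in $(0,\bar R)$.* ◇

*Proof:* By (4), $\partial_s(B^2)+\partial_t(A^2)=0$. Thus $B^2dt-A^2ds$ is a closed form on the cylinder obtained from $\{t>s\}$ by identifying $(s,t)$ with $(s+1,t+1)$. Its integral around the loop $t=s+T$ is independent of $T$ and tends to zero with $T$. Consequently,
$$\int_0^1B(s,F(s))^2F'(s)\,ds=\int_0^1A(s,F(s))^2\,ds\tag{7}$$
for $F=F^A_R$ and for $F=F_R^B$.

If $F^A_R<F^B_R$ everywhere, then $0<B<R=A$ on the graph of $F_R^A$. This contradicts (7), because $F'>0$ and $\int_0^1F'=1$. The opposite strict ordering is excluded in the same way, so the graphs meet.

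Regularity is an open condition by compactness of the circle. If $R$ is not regular, there is a point with $A=B=R$ at which $\nabla A$ and $\nabla B$ are parallel. Put $D=A-B$.

If $\nabla D\ne0$ at that point, it is a critical point of $A$ restricted to the curve $\{D=0,\nabla D\neq0\}$. By Sard's theorem, the corresponding values of $R$ form a null set.

It remains to show that $Z=\{D=0,\nabla D=0\}$ is countable. From (4),
$$D_s=lA\coth(lT/2)-r(s),\qquad D_t=lB\coth(lT/2)-r(t).$$
On $Z$ we have $A_s=B_s=-lA/\sinh lT$ and $A_t=B_t=lA/\sinh lT$. Differentiating once more gives, on $Z$,
$$D_{ss}=\dot\nu(s),\qquad D_{st}=0,\qquad D_{tt}=\dot\nu(t).$$
A point where both diagonal entries are nonzero is isolated in $Z$. If exactly one vanishes, the point lies on one of countably many coordinate lines by (A2), and is isolated in $Z$ along that line. The points where both vanish are countable by (A2). □

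## IV. Locking and Stability Analysis

This section proves that the gait (5) locks for almost every reach. Our corners move with the parameter, and Sec. V needs explicit error terms, so we derive the required circle-map estimates directly. They use Denjoy's distortion method [15].

### A. Plateaus, Windows, and Gaps

Consider continuous, piecewise $C^2$ maps $f_a$, $a\in\mathbb R$, with positive one-sided derivatives and $f_a(s+1)=f_a(s)+1$. We use two conditions.

- **(C1)** For $a\ne b$, $e^{-\Lambda}\le(f_b-f_a)/(b-a)\le e^{\Lambda}$. The variation of $\log f_a'$ around the circle is at most $\Lambda$.
- **(C2)** Between corners, $|f_a''/f_a'|\le\Lambda$. Every jump of $\log f_a'$ is downward, and one has size at least $\beta_*>0$.

A family given on a compact interval is extended by $f_a=f_{a^*}+a-a^*$, where $a^*$ is the nearest endpoint. By Propositions 1 and 2 and compactness, $F_R$ satisfies both conditions on each compact interval of regular values. Its jumps are downward because it is a minimum of two $C^2$ maps.

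We write $X\asymp Y$ if $|\log(X/Y)|$ is at most an absolute constant times $\Lambda$. Positive constants $c,C$ depend only on an upper bound for $\Lambda$, and also on $\beta_*$ when (C2) is used.

*1) Plateaus and windows:* The rotation number $\rho(a)$ is continuous and nondecreasing. Moreover, $\rho(a)\ge p/q$ if and only if $f_a^q(s)\ge s+p$ for some $s$, and likewise with both inequalities reversed [15]. For a reduced fraction $p/q$, define the *plateau* $P$, the *window* $W$, and the return map $h_a$ by
$$P=\rho^{-1}(p/q),\qquad W=\{a:|\rho(a)-p/q|\le2/q^2\},\qquad h_a=f_a^q-p.$$
Then $\max(h_a-\mathrm{id})=0$ at the left end of $P$, and $\min(h_a-\mathrm{id})=0$ at the right end.

*2) Cells:* For $a\in P$, list a periodic orbit and its integer translates in increasing order as $(s_j)$. Then $f_a(s_j)=s_{j+p}$ and $s_{j+q}=s_j+1$. The intervals $[s_j,s_{j+1}]$ are *cells*. Put
$$\Sigma=\sum_{j=0}^{q-1}(s_{j+1}-s_j)^{-1}\ge q^2.$$

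*3) Gaps and blocks:* Let $U_n$ be the complement of the plateaus with denominators at most $n$. Its components are the *gaps of order $n$*. A gap $G$ lies between the plateaus of Farey neighbors $p/q$ and $p'/q'$, labeled so that $q\le q'$. They satisfy $|p'q-pq'|=1$ and $q+q'>n$.

Set $Q_k=q'+kq$ and $\rho_k=(p'+kp)/Q_k$. The gap is partitioned into *blocks* $G_k$, $k\ge1$, on which $\rho$ runs from $\rho_k$ (included) to $\rho_{k-1}$ (excluded). We have $n<Q_k\le2Q_{k-1}$ and $|\rho_k-\rho_{k-1}|=1/(Q_kQ_{k-1})$. So $G_k$ contains the plateau of $\rho_k$ and lies in its window.

### B. Supporting Estimates

**Proposition 3 (Distortion in a window).** *Assume (C1), and let $a\in P$ and $b\in W$. Adjacent cells satisfy $|J|\asymp|J'|$, and $h_b'\asymp1$. For $b\neq a$ and $s$ in a cell $J$,*
$$h_b(s)-h_a(s)\asymp(b-a)|J|\Sigma.\tag{8}$$
*Moreover, $|W|\le C/\Sigma\le C/q^2$.* ◇

*Proof:* Write $f=f_a$. We first show that $s_{j-4}<h_b(s_j)<s_{j+4}$. Suppose $h_b(s_j)\ge s_{j+4}$, so that $b>a$. Choose integers $0\le k<q$ and $p^*$ with $kp+4=p^*q$. Then
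$$f_b^{q+k}(s_j)\ge f^k(s_{j+4})+p=s_j+p+p^*.$$
Hence $\rho(b)\ge p/q+4/(q(q+k))$, contradicting $b\in W$. The other inequality is symmetric.

Let $\hat J$ consist of $J$ and four cells on each side. For $s\in J$, the sequence $f^{-i}f_b^i(s)$ is monotone in $i$ and lies in $\hat J$ at $i=0$ and $i=q$. Thus $f_b^i(s)\in f^i\hat J$ for $0\le i\le q$.

The intervals $f^i\hat J$, $0\le i<q$, cover each point of the circle at most ten times. The oscillations of $\log f'$ on them therefore sum to at most $10\Lambda$, and so do those of $\log f_b'$. By the chain rule,
$$(f^i)'\asymp|f^iJ|/|J|\quad\text{on }\hat J,\qquad 0\le i\le q.\tag{9}$$

For an adjacent cell $J'$, the $q$ ratios $|f^iJ'|/|f^iJ|$ are all $\asymp|J'|/|J|$, and their product is one. Hence $|J'|\asymp|J|$.

For every $s$, the product defining $h_b'(s)$ takes one factor from each nine-cell interval modulo 1. Thus $h_b'(s)\asymp h_b'(\tilde s)$ for all $s,\tilde s$. Since $h_b'$ has mean one, $h_b'\asymp1$.

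Finally, $\Delta_i=f_b^i(s)-f^i(s)$ satisfies $\Delta_{i+1}=m_i\Delta_i+\theta_i(b-a)$. Here $\theta_i\asymp1$, and $m_i$ is a secant slope of $f$ in $f^i\hat J$. The same oscillation bound gives $m_{i+1}\cdots m_{q-1}\asymp|J|/|f^{i+1}J|$. Summing over $i$ proves (8). Taking $s=s_j$ gives $|b-a|\Sigma\le C$. □

The next proposition is the principle of [13], [14] in the form needed here.

**Proposition 4 (Locking in the presence of a corner).** *Under (C1)–(C2), $\rho(a)$ is rational for almost every $a$.* ◇

*Proof:* Let $P=[a_-,a]$ be a plateau, and put $d=h_a-\mathrm{id}$. Since $h_{a_-}\le\mathrm{id}\le h_a$, (8) gives $0\le d\le C|P||J|\Sigma$ on each cell $J$.

Let $J$ contain a corner $s_*$ of $f_a$ of size at least $\beta_*$. By (9) and the chain rule, $|h_a''|\le C/|J|$ between corners in $\hat J$. All jumps of $h_a'$ are downward, and the one at $s_*$ has size at least $c$. For $0<\delta\le c|J|$,
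$$d(s_*+\delta)+d(s_*-\delta)-2d(s_*)\le-c\delta+C\delta^2/|J|.$$
Taking $\delta$ to be a small fixed multiple of $|J|$ yields $d(s_*)\ge c|J|$. Thus $|P|\ge c/\Sigma$, and so $|P|\ge c|W|$.

At least a fraction $c$ of every block is therefore locked. Let $E=\bigcap_nU_n$, and let $G$ be a gap of order one. Then $|E\cap G|\le(1-c)|U_n\cap G|$ for every $n$. Letting $n\to\infty$ gives $|E\cap G|=0$. □

### C. Main Stability Theorem

**Theorem 1 (Locking of the fewest-step gait).** *Assume (A1)–(A2). For almost every $R\in(0,\bar R)$, the optimal mean step duration is a rational number $N_2/N_1$ in lowest terms. A finite, nonempty set of initial phases gives periodic gaits, with*
$$t_{k+N_1}=t_k+N_2.$$
*Each is exponentially attracting or repelling. From every other initial phase and every initial state, the landing times and step lengths under (3) and (5) converge exponentially to those of an attracting periodic gait. All steps after the first are admissible.* ◇

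*Proof:* The regular values are a countable union of compact intervals. Propositions 2 and 4 therefore give rationality almost everywhere.

Fix $p/q$. By monotonicity, $F_R^q=\min_wF_R^w$, where $F_R^w$ ranges over the $q$-fold compositions of $F_R^A$ and $F_R^B$. Each equation $F_R^w(s)=s+p$ defines a $C^2$ function $R=\alpha_w(s)$ on an open set. Its critical points are the solutions with $(F_R^w)'(s)=1$. Discard the critical values of all these functions, which form a null set by Sard's theorem.

The equation $F_R^q(s)=s+p$ likewise defines a continuous function $R=\alpha(s)$. Discard its strict local extreme values, which are countable. Repeat both deletions for every $p/q$.

For a remaining $R$ with $\rho(R)=p/q$, consider a fixed point of $h=F_R^q-p$. Each one-sided derivative of $h$ is the derivative of an active branch, so it differs from one. The two derivatives lie on the same side of one, since otherwise $\alpha$ would have a strict local extremum there. The fixed points are therefore isolated, and each is exponentially attracting or repelling. Every other orbit of $h$ converges monotonically to an attracting one.

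Law (3) gives $v=\bar v$ at every landing after the first. Subsequent step lengths equal $B(t_{k-1},t_k)+A(t_k,t_{k+1})$, so they converge at the same rate as the landing times. □

**Remark 2 (Role of (A2)).** The conclusion can fail without (A2). Let a $C^\infty$ sway velocity alternate between monotone ramps and constant stretches, and take $R$ so small that steps are shorter than the stretches. Then $r$ is monotone near each step, so $A-B$ does not change sign nearby. Hence $F_R$ locally equals a single smooth branch.

Herman's theorem [9] states that a smooth family of smooth circle diffeomorphisms with nonconstant rotation number has irrational rotation number on a set of positive measure. Here $\rho>0$ and $\rho\to0$ as $R\to0$. Such a sway therefore leaves a positive-measure set of reaches unlocked.

## V. Cycle Length under Weak Sway

This section determines the distribution of $N_1$ as the sway amplitude tends to zero.

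### A. Corner Sizes

Let $\nu=\varepsilon\bar v\varphi(t)$, and assume:

- **(A3)** The waveform $\varphi$ is $C^3$, even and 1-periodic, with $\varphi'<0$ on $(0,\frac12)$.

Parameterize the reach by $a=(2/l)\operatorname{artanh}(lR/\bar v)$, the longest admissible step duration on static ground, and write $f_a=F_R$. Fix a nondegenerate compact interval $I\subset(0,1)$. We use the family on a slightly larger compact interval $I'\subset(0,1)$ and extend it as in Sec. IV.

For small $\varepsilon$, (A1) and (A2) hold on $I'$. Both branches equal $s+a+O(\varepsilon)$ in $C^3$ as functions of $(s,a)$. In particular, $\rho(a)=a+O(\varepsilon)$.

For a step with midpoint $\tau$,
$$D=\frac{\varepsilon\bar v}{\sinh(lT/2)}\int_0^{T/2}\sinh(l\sigma)\,[\varphi(\tau+\sigma)-\varphi(\tau-\sigma)]\,d\sigma.$$
The bracket is odd and 1-periodic in $\tau$, and is negative when $0<\tau,\sigma<\frac12$. For $T<1$, therefore, $D$ vanishes exactly when $2\tau\in\mathbb Z$. The branches meet at two points per period, $c_0$ and $c_1$, defined by $c_j+f_a(c_j)=j$.

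By (4), each of $A_t,B_t,-A_s,-B_s$ equals $\bar v/(2\cosh^2(la/2))+O(\varepsilon)$. The branch slopes are $-A_s/A_t$ and $-B_s/B_t$. The downward jump of $\log f_a'$ at $c_j$ is thus
$$\frac{2\cosh^2(la/2)}{\bar v}\,|D_s+D_t|+O(\varepsilon^2)=\varepsilon\beta_j+O(\varepsilon^2),$$
where
$$\beta_j(a)=\frac{4\cosh^2(la/2)}{\sinh(la/2)}\int_0^{a/2}\sinh(l\sigma)\,\big|\varphi'(\tfrac j2+\sigma)\big|\,d\sigma>0.\tag{10}$$
Condition (C1) holds with $\Lambda=O(\varepsilon)$, so $\asymp$ now means equality up to a factor $1+O(\varepsilon)$. Condition (C2) is not used below. Define
$$S=\beta_0+\beta_1,\qquad \eta(a)=\frac1{4\pi^2}\left(S+\frac{2\max(\beta_0,\beta_1)^2}{S}\right).\tag{11}$$

### B. Plateau Widths and Block Lengths

**Proposition 5 (Plateau widths).** *Assume (A3), and let $P\subset I'$ be the plateau of $p/q$. There are $a\in P$ and a periodic orbit such that, uniformly in $p/q$ as $\varepsilon\to0$,*
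$$|P|\Sigma=\varepsilon\kappa_q+O(\varepsilon^2+\varepsilon/q),\qquad \kappa_q=\begin{cases}S/8,&q\text{ even},\\ \max(\beta_0,\beta_1)^2/(8S),&q\text{ odd},\end{cases}\tag{12}$$
$$q^2(\rho(b)-p/q)=(b-a)\Sigma+O(\varepsilon)\quad\text{for }b\in W.\tag{13}$$
◇

*Proof:* The continuous quantity $h_a(c_0)-c_0$ is nonpositive at the left end of $P$ and nonnegative at the right end. Choose $a$ where it vanishes, and take the orbit with $s_0=c_0$. Write $f=f_a$.

*1) Position of the second corner:* Since $r$ is even, $A(s,t)=B(-t,-s)$. Hence $-f(-s)=f^{-1}(s)$. Together with $-s_0=f(s_0)=s_p$, this gives $-s_j=s_{p-j}$.

The decreasing map $1-f$ therefore sends $s_j$ to $s_{q-j}$. Its slope is $-1+O(\varepsilon)$, and its unique fixed point is $c_1$. If $q$ is even, then $c_1=s_{q/2}$. If $q$ is odd, then $c_1$ lies at relative position $\frac12+O(\varepsilon)$ inside a cell.

*2) Shape of the return map:* Put $\delta=\varepsilon+1/q$. Adjacent cells have length ratio $1+O(\varepsilon)$, so any $\min(q,\lceil1/\varepsilon\rceil)$ consecutive cells have comparable lengths. Every cell thus has length $O(\delta)$.

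Between corners, let $\mathcal N=f''/f'$. This function has supremum norm and variation $O(\varepsilon)$. Periodicity of $\log f'$ gives $\int_0^1\mathcal N=\varepsilon S+O(\varepsilon^2)$.

Use an affine coordinate $z\in[0,1]$ on each cell, and fix a cell $J$. By (9), $f^i:J\to f^iJ$ is $z\mapsto z+O(\varepsilon)$. The integral of $\mathcal N$ over the image of $[0,z]$ is
$$z\int_{f^iJ}\mathcal N+O\big(|f^iJ|(\operatorname{osc}_{f^iJ}\mathcal N+\varepsilon^2)\big).$$
Sum over $0\le i<q$. The continuous part of the increment of $\log h_a'$ from $0^+$ to $z$ is $\varepsilon Sz+O(\varepsilon\delta)$. For even $q$ there is no interior jump. For odd $q$ there is one, equal to $-\varepsilon\beta_1+O(\varepsilon^2)$, at $z=\frac12+O(\varepsilon)$.

The function $d=(h_a-\mathrm{id})/|J|$ vanishes at $z=0,1$. Its $z$-derivative is $\log h_a'+O(\varepsilon^2)$. Integrating, with $\zeta=\min(z,1-z)$, we get
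$$d(z)=O(\varepsilon\delta)+\frac\varepsilon2\begin{cases}S(z^2-z),&q\text{ even},\\ S\zeta^2-\beta_0\zeta,&q\text{ odd}.\end{cases}$$
This holds on every cell. In either case, $\max d-\min d=\varepsilon\kappa_q+O(\varepsilon\delta)$.

*3) Parameter dependence:* By (8), on each cell,
$$(h_b-\mathrm{id})/|J|=d+(1+O(\varepsilon))(b-a)\Sigma.$$
The maximum of this expression vanishes at the left end of $P$, and its minimum vanishes at the right end. This proves (12).

For $b\in W$, use the coordinate that sends $s_j$ to $j$ and is affine on cells. In it, $h_b$ moves every point by $(b-a)\Sigma+O(\varepsilon)$. Its mean displacement along an orbit is $q(q\rho(b)-p)$, which proves (13). □

**Proposition 6 (Blocks with large denominators).** *Under (C1), a gap $G$ of order $n$ has length at most $C/n$. For $y\ge1$, its blocks with $Q_k>yn$ have total length at most $C|G|/y$.* ◇

*Proof:* Proposition 3 gives $|G|\le C\sum_{k\ge1}Q_k^{-2}\le C/(qq')\le C/n$.

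Write $G=(a,b)$. Replacing $f_a(s)$ by $-f_{-a}(-s)$ if necessary, we may assume $\rho(a)=p/q$. Then $h_a\ge\mathrm{id}$, and $[a,b]$ lies in the window of $p/q$. For $b_u=a+u(b-a)$ with $0<u<1$, (8) gives
$$h_{b_u}-\mathrm{id}\ge cu\,(h_b-\mathrm{id}).$$
Since $h_b'\ge c$, the function $h_b-\mathrm{id}$ is at least $c(h_b(s)-s)$ throughout $[s,h_b(s)]$. Therefore $h_{b_u}^M\ge h_b$ for $M=\lceil1/(c^2u)\rceil$. Comparing rotation numbers yields $\rho(b_u)-p/q\ge1/(Mqq')$.

If $b_u\in G_k$, then $\rho(b_u)-p/q\le1/(qQ_{k-1})\le2/(qQ_k)$. Hence $Q_k\le2Mq'\le Cn/u$. Thus $Q_k>yn$ forces $u<C/y$. □

### C. Main Limit Theorem

Let $N_1(a)$ be the denominator of $\rho(a)$, with $N_1=\infty$ when $\rho(a)$ is irrational.

**Theorem 2 (Length of the locked cycle).** *Assume (A3), let $I\subset(0,1)$ be a nondegenerate compact interval, and put $\eta_I=\min_I\eta$. As $\varepsilon\downarrow0$:*

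*(a) For every $y>0$,*
$$\big|\{a\in I:\varepsilon\log N_1(a)>y\}\big|\longrightarrow\int_Ie^{-\eta(a)y}\,da.$$

*(b) The lower and upper limits, as $n\to\infty$, of*
$$-\frac{\log|\{a\in I:N_1(a)>n\}|}{\log n}$$
*are both $\varepsilon\eta_I+o(\varepsilon)$.*

*(c) The lower and upper box dimensions of $\{a\in I:N_1(a)=\infty\}$ are both*
$$1-\tfrac12\varepsilon\eta_I+o(\varepsilon).$$
◇

*Rationale of proof:* An expansion of $f_a^q$ in $\varepsilon$ for fixed $q$ cannot reach the relevant denominators, which are of size $e^{y/\varepsilon}$. Proposition 5 is uniform in $q$ because it measures each plateau against the local scale $1/\Sigma$. We use it to find the share of any gap that locks when the permitted denominator grows by a factor $K$, and then iterate.

*Proof:* Fix an integer $K\ge2$. Let $G$ be a gap of order $n$ that meets $I$, with $n$ large enough that $G\subset I'$. The functions $\kappa_q$ and $\eta$ vary by $O(1/n)$ on $G$, so we may evaluate them at any $a\in G$. Error constants depend on $K$ only where indicated.

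*1) One plateau:* Consider a block $G_k$. Put $Q=Q_k$ and $Q'=Q_{k-1}$, and let $\lambda=\Sigma/Q^2$ for the fraction $\rho_k$. By (13), for $b,b'\in\overline{G_k}$,
$$\rho(b')-\rho(b)=\lambda(b'-b)+O(\varepsilon/Q^2).\tag{14}$$
Thus $|G_k|=(1+O(\varepsilon))/(\lambda QQ')$. By (12), the plateau of $\rho_k$ occupies a fraction $O(\varepsilon)$ of the block.

The other fractions in the block correspond bijectively to coprime pairs $i,j\ge1$, and have denominators $\tilde q=iQ+jQ'$. Consider one with $\tilde q\le Kn<KQ$, plateau $\tilde P$, and sum $\tilde\Sigma$. It is at distance at least $\tilde q^{-2}$ from both $\rho_k$ and $\rho_{k-1}$. We can therefore choose $b,b'$ in both its window and $\overline{G_k}$ with $\rho(b')-\rho(b)=\tilde q^{-2}$.

Comparing (13) with (14) at these points gives $\tilde\Sigma/\tilde q^2=\lambda(1+O_K(\varepsilon))$. By (12),
$$\frac{|\tilde P|}{|G_k|}=\frac{QQ'}{\tilde q^2}\Big(\varepsilon\kappa_{\tilde q}+O_K(\varepsilon^2+\varepsilon/n)\Big).\tag{15}$$

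*2) One block:* Coprime pairs in a given nonzero residue class modulo 2 have density $\frac14\prod_{\pi'\text{ odd prime}}(1-\pi'^{-2})=2/\pi^2$. More precisely, since $Q/2\le Q'\le Q$, Möbius inversion shows that for $X\ge1$ the number of such pairs with $iQ+jQ'\le XQ$ is
$$\frac{X^2Q}{\pi^2Q'}+O(X\log2X).$$
By partial summation, the sum of $QQ'/\tilde q^2$ over these pairs is $(2/\pi^2)\log X+O(1)$.

Because $Q$ and $Q'$ are coprime, one of the three classes gives even $\tilde q$ and two give odd $\tilde q$. Also, $(2/\pi^2)(\kappa_{\rm even}+2\kappa_{\rm odd})=\eta$. Summing (15), the share of $G_k$ locked with denominator at most $Kn$ is
$$\varepsilon\big(\eta\log^+(Kn/Q_k)+O(1)\big)+O_K(\varepsilon^2+\varepsilon/n).$$

*3) One gap:* We have $|\log^+(Kn/Q_k)-\log K|\le\log(Q_k/n)$. By Proposition 6, the length-weighted mean of the right side is $O(1)$. Hence
$$\frac{|U_{Kn}\cap G|}{|G|}=1-\varepsilon\big(\eta(a)\log K+O(1)\big)+O_K(\varepsilon^2+\varepsilon/n).\tag{16}$$

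*4) Iteration:* Fix a small $\theta>0$. Choose $K$ large, then $n_0\ge1/\theta$ large and $\varepsilon$ small. For all $n\ge n_0$, the ratio (16) then lies between $K^{-\varepsilon(\eta(a)+\theta)}$ and $K^{-\varepsilon(\eta(a)-\theta)}$. We may also assume that $\eta$ varies by at most $\theta$ on each gap of order $n_0$ meeting $I$. The numbers $K$ and $n_0$ do not depend on $\varepsilon$.

The derivation of (16) applies to every subgap of such a gap $G$, since it lies in $I'$. Iterating, and using that $U_n$ decreases with $n$, we obtain for $a\in G$ and $n\ge n_0$
$$(Kn)^{-\varepsilon(\eta(a)+2\theta)}\le\frac{|U_n\cap G|}{|G|}\le\Big(\frac{n}{Kn_0}\Big)^{-\varepsilon(\eta(a)-2\theta)}.\tag{17}$$

*5) Conclusions:* Since $\rho(a)=a+O(\varepsilon)$, the plateaus with denominators at most $n_0$ occupy length $o(1)$ in $I$. The gaps containing the endpoints of $I$ have length $O(\theta)$. Set $n=\lfloor e^{y/\varepsilon}\rfloor$ in (17) and sum over gaps. Letting $\varepsilon\to0$ and then $\theta\to0$ proves (a).

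For (b), summing the upper bound in (17) gives decay with exponent $\gamma_-=\varepsilon(\eta_I-2\theta)$. For the reverse bound, take a subinterval of $I$ on which $\eta\le\eta_I+\theta$. Its middle third contains an unlocked parameter when $\varepsilon$ is small. If $n_0$ was chosen large enough, the subinterval therefore contains a whole gap $G_*$ of order $n_0$. The lower bound in (17) for $G_*$ has exponent at most $\gamma_+=\varepsilon(\eta_I+3\theta)$. This proves (b).

For (c), fix $\varepsilon$ and let $E_\delta$ be the $\delta$-neighborhood of the unlocked set in $I$. That set is covered by $O(n^2)$ gaps of total length $O(n^{-\gamma_-})$. Thus $|E_\delta|=O(n^{-\gamma_-}+n^2\delta)$. Taking $n$ of order $\delta^{-1/(2+\gamma_-)}$ bounds the upper box dimension by $2/(2+\gamma_-)$.

Conversely, each plateau in $G_*$ with denominator above $n$ has length at most $C/n^2$, and its endpoints are limits of unlocked parameters. Hence $E_\delta\supset U_n\cap G_*$ when $\delta>C/n^2$. The lower box dimension is therefore at least $1-\gamma_+/2$. Since $\theta$ is arbitrary, (c) follows. □

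**Remark 3 (Sinusoidal sway).** For $\varphi=\cos\omega t$, in any unit of time, the two corners have equal size and (11) becomes
$$\eta(a)=\frac{3\omega\cosh^2(la/2)}{\pi^2(l^2+\omega^2)}\left(l\coth\frac{la}2\,\sin\frac{\omega a}2-\omega\cos\frac{\omega a}2\right).$$
For $H=0.9$ m, $a=0.4$ s, and a sway period of 0.72 s, this gives $\eta\approx0.33$.

## VI. Discussion

This section interprets the two theorems and states their limitations.

Theorem 1 gives condition (1) a mechanical origin. Identity (7) prevents either the touchdown limit or the lift-off limit from being strictly the tighter one at every phase. For almost every reach, the optimal gait switches between the two limits at corners, and the corners cause locking. The steps within a locked cycle generally have unequal durations, so (1) holds for their mean.

Theorem 2 shows how slowly this locking accumulates under weak sway. Near a given reach, the median cycle has $2^{(1+o(1))/(\varepsilon\eta)}$ steps. For the example in Remark 3 with $\varepsilon=0.1$, the leading-order tail exponent is only about 0.03. One should therefore expect an experiment to show a few short cycles and otherwise apparently quasiperiodic walking. The factor $\pi^{-2}$ in (11) comes from the density of reduced fractions, and the dimension formula resembles Hensley's formula for continued fractions with bounded digits [16].

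The results concern the sagittal reduced-order model, with known sway and exact tracking at each landing. Assumption (A1) excludes stepping in place. No simulations, experiments, or full-order stability claims are made here. The constant in Theorem 2 also relies on time-reversal symmetry, which fixes the relative position of the two corners. Its value for asymmetric sway is not determined by our argument.

## VII. Conclusion

This paper has determined the fewest-step gait of the ALIP-DRS model under exact angular-momentum tracking and a reach limit. Under (A1)–(A2), that gait locks to the sway for almost every reach and converges exponentially to a periodic cycle. For weak sway satisfying (A3) and steps shorter than the sway period, a single explicit rate gives the limiting distribution of the cycle length and, to first order, its tail exponent and the box dimension of the unlocked set.
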